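# How much abstraction can a nonlinearity create? Sharp thresholds for the attenuation law

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept is represented abstractly when its difference vectors in two contexts, such as *king − queen* and *man − woman*, have high cosine similarity. Yang, Saxe and Latham recently proved an attenuation law: wide erf and leaky ReLU layers with Gaussian preactivations never increase the magnitude of this cosine, provided the four classes obey an exact symmetry. We ask what remains of the law without that symmetry, and find a threshold that is the same for all nonlinearities. For equal-norm inputs with nonnegative correlations, no square-integrable nonlinearity can increase an abstraction of $1/2$ or more. In contrast, every non-affine nonlinearity increases each level in $(-1,1/2)$ on some data. For untrained erf and leaky ReLU networks the threshold is also a ceiling: at any depth, abstraction is at most the larger of its input value and $1/2$. When negative correlations are allowed, the sharp ceiling is $1/\sqrt2$. For mixtures of Gaussian radial kernels, the ceiling $1/2$ holds for arbitrary points, with no condition on norms or signs.

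## 1 Introduction

Linear probes and steering vectors rely on a concept having nearly the same direction in different contexts [2, 3]. The cosine between two such directions is called the parallelism score in neuroscience [4], and *abstraction* by Yang, Saxe and Latham [1].

One of the main results of [1] compares abstraction before and after a nonlinearity. In a wide layer with Gaussian preactivations, erf and leaky ReLU can only weaken it. This attenuation law motivates an intervention, the removal of a nonlinearity, which those authors test in vision and language models.

The proof assumes two-factor symmetry (2FS): the kernel must be unchanged when either the concept or the context is flipped. Four actual word representations will not satisfy this. We therefore ask: *Without symmetry, can a nonlinearity increase abstraction? If so, up to what level? Does the answer depend on the nonlinearity, or on depth?*

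**Key contributions.** In Section 3 we show that the attenuation law holds without symmetry, for every nonlinearity, once abstraction reaches $1/2$ (Theorem 1). No non-affine nonlinearity has a lower threshold (Proposition 2). We then give conditions under which the law extends below $1/2$ (Proposition 3), and treat negative correlations (Theorem 4). In Section 4 we obtain sharp ceilings for deep erf and leaky ReLU networks (Theorem 5) and for radial kernels (Theorem 6). Section 5 describes consequences for feature learning and ablation experiments.

**Related work.** Three lines of work are closest to ours.

*Abstract representations.* How training shapes abstraction is studied in [1, 5, 6]. Our starting point is the attenuation theorem of [1], whose authors conjecture an extension to more nonlinearities. Their proof reduces the problem to entrywise powers of the kernel, and we borrow this reduction. Their bound on each power uses the 2FS eigenbasis. Without 2FS the bound is false, and finding what replaces it is the main work of this paper.

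*Kernel maps of wide layers.* A wide random layer acts on correlations through a power series with nonnegative coefficients [7]. Gebelein's inequality [8] controls its effect on two inputs, and work on signal propagation describes the Gram matrix at large depth [9, 10]. Abstraction is a ratio of differences involving four inputs, and is not monotone under these maps.

*Four-point geometry.* Abstraction is the quadrilateral cosine of Berg and Nikolaev [11]. Schötz [12] bounds its numerator under transformations of the distance, by quantities that do not involve the original angle. Bavaud [13] observed that radial kernel embeddings make the right angle of a triangle acute, with limit $60^\circ$ for large triangles and bounded kernels. Our example in Proposition 2 uses the same mechanism. The matching upper bounds are, to our knowledge, new.

## 2 Problem setting

Let $\mathbf a,\mathbf b$ represent the two values of a concept in one context, and $\mathbf c,\mathbf d$ the same two values in another. We assume $\mathbf a\ne\mathbf b$ and $\mathbf c\ne\mathbf d$. Their Gram matrix $\mathbf Q$ is the preactivation kernel.

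### 2.1 Abstraction score

The abstraction of any positive semidefinite (PSD) kernel $\mathbf K$ on the four items is the cosine between its two concept vectors:

$$
\alpha_{\mathbf K}=\frac{K_{ac}+K_{bd}-K_{ad}-K_{bc}}{\sqrt{(K_{aa}+K_{bb}-2K_{ab})(K_{cc}+K_{dd}-2K_{cd})}} .
$$

Statements about $\alpha_{\mathbf K}$ presuppose a nonzero denominator. We name the six off-diagonal entries of $\mathbf Q$ as follows.

| The two items share | Entries |
|---|---|
| the context | $x=\langle\mathbf a,\mathbf b\rangle,\quad y=\langle\mathbf c,\mathbf d\rangle$ |
| the concept value | $s=\langle\mathbf a,\mathbf c\rangle,\quad t=\langle\mathbf b,\mathbf d\rangle$ |
| neither | $u=\langle\mathbf a,\mathbf d\rangle,\quad v=\langle\mathbf b,\mathbf c\rangle$ |

2FS requires equal norms together with $x=y$, $s=t$ and $u=v$. We drop these three equalities.

### 2.2 Assumptions

**Assumption 1 (Wide Gaussian layer, equal norms).** The four vectors have unit norm, and the feature kernel is $\mathbf K=\mathbb E[\phi(\mathbf z)\phi(\mathbf z)^\top]$, where $\mathbf z\sim\mathcal N(0,\mathbf Q)$ and $\mathbb E\,\phi(z_a)^2<\infty$.

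This is the infinite-width model of [1], with the common variance absorbed into $\phi$. We assume it everywhere except in Theorem 6. Expanding $\phi$ in Hermite polynomials gives [7]

$$
K_{ij}=g(Q_{ij}),\qquad g(\rho)=\sum_{p\ge0}g_p\rho^p,\qquad g_p\ge0,\quad g(1)<\infty .
$$

We call any nonconstant $g$ of this form a *kernel map*. The results of Section 3 hold for all kernel maps, so they also cover deep compositions of wide layers.

Equal norms are needed for any threshold below $1$. For orthonormal $\mathbf e,\mathbf f$, take $(\mathbf a,\mathbf b,\mathbf c,\mathbf d)=(\mathbf e,\epsilon\mathbf f,\epsilon\mathbf e,\mathbf f)$. Then $\alpha_{\mathbf Q}=2\epsilon/(1+\epsilon^2)$ can be any number in $(0,1)$, while $\phi=\operatorname{sign}$ gives $\alpha_{\mathbf K}=1$.

**Setting 1 (Nonnegative correlations).** All of $x,y,s,t,u,v$ are nonnegative.

This holds, for example, when a randomly initialized layer receives pixel intensities or ReLU outputs.

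**Several samples per class.** Suppose each class has $n$ unit-norm samples with mutual correlation $\rho_2\ge0$, and that between-class correlations depend only on the two classes. The centroids have squared norm $\bar\rho=(1+(n-1)\rho_2)/n$, so we may normalize them and use the kernel map $g(\bar\rho\,\cdot)$. By convexity, the feature centroids have squared norm $(g(1)+(n-1)g(\rho_2))/n\ge g(\bar\rho)$. This only enlarges the denominator of $\alpha_{\mathbf K}$, so our upper bounds also hold for the centroid-based score of [1].

## 3 The attenuation law without symmetry

**Theorem 1 (One-half law).** *In Setting 1, the following hold for every nonlinearity.*

1. *If $\alpha_{\mathbf Q}\ge\frac12$, then $\alpha_{\mathbf K}\le\alpha_{\mathbf Q}$.*
2. *If $st\ge uv$, then $\alpha_{\mathbf K}\le\max\{\alpha_{\mathbf Q},\frac12\}$.*

Thus two concept vectors that are within $60^\circ$ of each other cannot be brought closer. The condition $st\ge uv$ is the multiplicative counterpart of $\alpha_{\mathbf Q}\ge0$, which reads $s+t\ge u+v$. Exchanging $\mathbf c$ and $\mathbf d$ gives the corresponding statements for negative abstraction.

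The proof is in Appendix A. Its main step removes a component shared by all four points. This leaves $\alpha_{\mathbf Q}$ unchanged, and expresses each entrywise power of the original kernel as a mixture of powers of the reduced one. The removal stops at one of three extremal geometries, which we bound directly.

### 3.1 Can any nonlinearity have a lower threshold?

**Proposition 2 (The threshold is universal).** *For every non-affine $\phi$ and every $\alpha\in(-1,\frac12)$, some configuration in Setting 1 has $\alpha_{\mathbf K}>\alpha_{\mathbf Q}=\alpha$.*

The example is an isosceles triangle with apex $\mathbf a=\mathbf c$. A kernel map compresses long distances more than short ones, so it moves the triangle toward an equilateral one, whose abstraction is $\cos60^\circ=1/2$. The inequality is strict, so it persists when $\mathbf a$ and $\mathbf c$ are slightly separated.

### 3.2 What happens below the threshold?

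If neither hypothesis of Theorem 1 holds, the increase can be large. Take $\mathbf b=\mathbf e$, $\mathbf d=\mathbf f$, $\mathbf a\propto\mathbf e+\epsilon\mathbf f$ and $\mathbf c\propto\mathbf f+\epsilon\mathbf e$. As $\epsilon\downarrow0$ we have $\alpha_{\mathbf Q}\to0$. For $\phi(z)=z^2$, both feature differences align with $\mathbf e\otimes\mathbf f+\mathbf f\otimes\mathbf e$, so $\alpha_{\mathbf K}\to1$.

Two simple conditions exclude any increase.

**Proposition 3 (Attenuation at every level).** *The following hold for every nonlinearity.*

1. *In Setting 1, if $\max\{u,v\}\le\min\{x,y,s,t\}$, then $0\le\alpha_{\mathbf K}\le\alpha_{\mathbf Q}$.*
2. *If $s=t$ and $u=v$, with correlations of any sign, then $|\alpha_{\mathbf K}|\le|\alpha_{\mathbf Q}|$.*

Part 1 requires no equalities. It asks only that the pairs sharing neither factor, such as *king*–*woman* and *queen*–*man*, be the least similar. Part 2 is a small extension of the argument in [1], showing that symmetry under the concept flip alone suffices.

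### 3.3 What changes with negative correlations?

**Theorem 4 (Threshold for signed correlations).** *Suppose that $\max\{x,y\}\ge0$, with no other sign condition. If $|\alpha_{\mathbf Q}|\ge1/\sqrt2$, then $|\alpha_{\mathbf K}|\le|\alpha_{\mathbf Q}|$ for every nonlinearity. The constant is sharp: erf increases every level in $(0,1/\sqrt2)$ on some such configuration.*

## 4 Extending the law to ceilings

Theorem 1 allows abstraction to jump from below the threshold to above it, as in the quadratic example. We now show that two standard families of models make no such jump.

### 4.1 Deep erf and leaky ReLU networks

Up to positive factors, the kernel maps of erf and of the leaky ReLU $\max\{z,\omega z\}$ are [14, 15]

$$
\arcsin(\kappa\rho)\quad(0<\kappa<1),\qquad (1+\omega)^2\rho+(1-\omega)^2k(\rho)\quad(0\le\omega\le1).
$$

Here $k(\rho)=\frac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big)$ is the kernel map of $|z|$.

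Let $\mathcal F$ be the class generated from these maps by positive linear combinations, addition of nonnegative constants, and compositions $g(h(\rho)/h(1))$. It contains the hidden kernels of infinitely wide, randomly initialized, fully connected networks with these nonlinearities. The depth and variances are arbitrary, and Gaussian biases and residual connections are allowed.

**Theorem 5 (Ceiling for untrained networks).** *For every $g\in\mathcal F$,*

$$
|\alpha_{\mathbf K}|\le\begin{cases}\max\{|\alpha_{\mathbf Q}|,\ 1/2\}&\text{in Setting 1},\\[2pt] \max\{|\alpha_{\mathbf Q}|,\ 1/\sqrt2\}&\text{for arbitrary unit vectors.}\end{cases}
$$

*Neither constant can be lowered.*

The proof (Appendix B.1) represents erf, and the even part of ReLU, through mixtures of continuous flows of kernel maps. Along such a flow, abstraction cannot cross the threshold from below.

### 4.2 Radial kernels

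**Theorem 6 (Ceiling for radial kernels).** *Let $\mathbf a\ne\mathbf b$ and $\mathbf c\ne\mathbf d$ be arbitrary points of a Euclidean space. Let $K(\mathbf z,\mathbf z')=\int e^{-r\|\mathbf z-\mathbf z'\|^2/2}\,d\pi(r)$, where $\pi$ is a finite nonzero positive measure on $(0,\infty)$. Then*

$$
|\alpha_{\mathbf K}|\le\max\{|\alpha_{\mathbf Q}|,1/2\}.
$$

This covers the Gaussian, Laplace and Matérn kernels. Large triangles show that the constant is sharp [13].

## 5 Applications to deep learning

**A baseline for feature learning.** In the infinite-width lazy regime, hidden kernels keep their initial values during training [16]. Theorem 5 then applies at every layer and every training time. In these architectures, and in Setting 1, abstraction above both $1/2$ and the input level $|\alpha_{\mathbf Q}|$ requires feature learning. By contrast, a rise from $0$ to nearly $1/2$ across layers can occur with no learning.

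**Ablating nonlinearities.** Within the Gaussian model, Theorem 1 guarantees that reading out before a nonlinearity is at least as good as reading out after it, whenever the preactivation score is at least $1/2$. The Gemma scores in [1] are mean pairwise cosines near $0.2$, where no general guarantee exists. Proposition 3 supplies a condition that can be checked instead. If, for any two word pairs, items differing in both language and meaning are the least correlated, then every term of the mean is attenuated. We have not tested this condition on a trained model.

## 6 Discussion

Without symmetry, the attenuation law becomes a threshold law. For nonnegatively correlated data of equal norm, the threshold is exactly $1/2$ for every non-affine nonlinearity.

**Limitations.** As in [1], we assume infinite width and Gaussian preactivations, which trained networks need not have. Within-class variation is covered only in the form described in Section 2.2. When both $x$ and $y$ are negative, we prove the $1/\sqrt2$ bound for erf and leaky ReLU networks but not for all nonlinearities.

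**Future work.** Natural next steps are to settle that remaining case, to quantify the effect of slightly unequal norms, and to study attention layers.

# Appendix

## A Proofs for Section 3 (general nonlinearities)

### A.1 Preliminaries

**Reduction to powers.** Put $\mathbf U_p=\mathbf a^{\otimes p}-\mathbf b^{\otimes p}$ and $\mathbf V_p=\mathbf c^{\otimes p}-\mathbf d^{\otimes p}$, and define

$$
N_p=\langle\mathbf U_p,\mathbf V_p\rangle=s^p+t^p-u^p-v^p,\qquad \Delta_p=\tfrac12\|\mathbf U_p\|\|\mathbf V_p\|=\sqrt{(1-x^p)(1-y^p)} .
$$

The kernel map $\rho^p$ has abstraction $\alpha_p=N_p/(2\Delta_p)$. We write $\alpha=\alpha_1=\alpha_{\mathbf Q}$. If a concept vector vanishes, we regard every bound on the abstraction as satisfied.

**Lemma A.1 (Mixtures).** *Let $m\ge0$. If each kernel in a family of PSD kernels has abstraction at most $m$, so does every nonnegative mixture of them. The same holds for the absolute value of the abstraction.*

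*Proof.* The numerator and the two squared lengths are linear in the kernel. For weights $c_i\ge0$, Cauchy–Schwarz gives

$$
\sum c_i\langle\mathbf U_i,\mathbf V_i\rangle\le m\sum c_i\|\mathbf U_i\|\|\mathbf V_i\|\le m\Big(\sum c_i\|\mathbf U_i\|^2\Big)^{1/2}\Big(\sum c_i\|\mathbf V_i\|^2\Big)^{1/2}.
$$

Integrals and absolute values are handled in the same way. ∎

It therefore suffices to prove each upper bound of Section 3 for every $\alpha_p$.

**Frames.** Choose orthonormal pairs $(\mathbf e_0,\mathbf e_1)$ and $(\mathbf f_0,\mathbf f_1)$ such that

$$
\mathbf a,\mathbf b=A\mathbf e_0\pm B\mathbf e_1,\qquad \mathbf c,\mathbf d=C\mathbf f_0\pm D\mathbf f_1,
$$

where $A,B=\sqrt{(1\pm x)/2}$ and $C,D=\sqrt{(1\pm y)/2}$. The matrix

$$
\mathbf T=(\langle\mathbf e_i,\mathbf f_j\rangle)_{i,j}=\begin{pmatrix}\mu&\beta\\ \gamma&\alpha\end{pmatrix}
$$

has operator norm at most $1$, and

$$
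s,t=AC\mu+BD\alpha\pm(AD\beta+BC\gamma),\qquad v,u=AC\mu-BD\alpha\pm(AD\beta-BC\gamma).\tag{1}
$$

It follows that

$$
\Delta_1=2BD,\qquad \Delta_2=4ABCD,\qquad st-uv=4ABCD\det\mathbf T,\qquad \alpha_2=\mu\alpha+\beta\gamma .
$$

Since $\|\mathbf T\|\le1$, we have $\det(\mathbf I\pm\mathbf T)\ge0$. The minus sign gives $\beta\gamma\le(1-\mu)(1-\alpha)$, which is equivalent to

$$
2\alpha_2-1\le(2\mu-1)(2\alpha-1).\tag{2}
$$

In particular, $\alpha\ge1/2$ implies $\alpha_2\le\alpha$, whatever the signs of the correlations.

**Divided differences.** Let $H_p(\xi,\eta)=\sum_{i=0}^{p-1}\xi^{p-1-i}\eta^i$, so that $\xi^p-\eta^p=(\xi-\eta)H_p(\xi,\eta)$. We have

$$
H_p(h+r,h-r)=\sum_{j\text{ odd}}\binom pj h^{p-j}r^{j-1}.\tag{3}
$$

Applying Cauchy–Schwarz to this sum gives

$$
H_p(hh'+rr',hh'-rr')^2\le H_p(h^2+r^2,h^2-r^2)\,H_p(h'^2+r'^2,h'^2-r'^2).\tag{4}
$$

With $\sigma_\pm=AC\pm BD$, a special case is

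$$
\sigma_+^p-\sigma_-^p=\Delta_1H_p(\sigma_+,\sigma_-)\le\Delta_p,\qquad\text{with equality for }p=1,2.\tag{5}
$$

We also use the following monotonicity:

$$
|\eta|\le\xi\le\xi'\ \text{ and }\ \max\{\eta,0\}\le\eta'\quad\Longrightarrow\quad 0\le H_p(\xi,\eta)\le H_p(\xi',\eta').\tag{6}
$$

This is immediate for $\eta\ge0$. For $\eta<0$, the defining sum alternates with terms of nonincreasing size, so it lies in $[0,\xi^{p-1}]$.

### A.2 Proof of Theorem 4

Assume $y\ge0$, exchanging the two pairs if necessary, and let $\alpha^2\ge1/2$. Let $\mathbf S$ be the reflection along $\mathbf e_1$. It exchanges $\mathbf a$ and $\mathbf b$, so $\mathbf U_p$ lies in the range of the orthogonal projection $\boldsymbol\Pi=(\mathbf I-\mathbf S^{\otimes p})/2$. It suffices to show that $\|\boldsymbol\Pi\mathbf V_p\|^2\le\alpha^2\|\mathbf V_p\|^2$.

The coordinates of $\mathbf c,\mathbf d$ along $\mathbf e_1$ are $c_1,d_1=C\gamma\pm D\alpha$, and

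$$
-\langle\mathbf V_p,\mathbf S^{\otimes p}\mathbf V_p\rangle=2(y-2c_1d_1)^p-(1-2c_1^2)^p-(1-2d_1^2)^p .
$$

Put $h=C^2(1-2\gamma^2)$ and $r=D^2(2\alpha^2-1)$. Since $C\ge D$ and $\gamma^2+\alpha^2\le1$, we have $0\le r\le h\le C^2$ and $r\le D^2$.

Now $y-2c_1d_1=h+r$. The numbers $1-2c_1^2$ and $1-2d_1^2$ have mean $h-r\ge0$. By binomial expansion about this mean, their $p$-th powers sum to at least $2(h-r)^p$. Using (3),

$$
-\langle\mathbf V_p,\mathbf S^{\otimes p}\mathbf V_p\rangle\le4rH_p(h+r,h-r)\le4rH_p(1,y)=(2\alpha^2-1)\|\mathbf V_p\|^2 .
$$

This is the required bound.

For sharpness, take $\mathbf c=\mathbf a$, $\mathbf b=-\mathbf a$ and $y\in(0,1)$. Then $\alpha=\sqrt{(1-y)/2}$. The erf map, normalized so that $g(1)=1$, is odd and satisfies $0<g(y)<y$. Hence $\alpha_{\mathbf K}=\sqrt{(1-g(y))/2}>\alpha$. ∎

### A.3 Three extremal geometries

Throughout this subsection $x,y\ge0$ and $p\ge2$. The other four correlations may have either sign.

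**Lemma A.2 (Three points).** *If $\|\boldsymbol\ell\|\le1$, then $|\langle\boldsymbol\ell,\mathbf c\rangle^p-\langle\boldsymbol\ell,\mathbf d\rangle^p|\le\sqrt{1-y^p}$.*

*Proof.* Write the two inner products as $\xi,\eta=C\ell_0\pm D\ell_1$, where $\ell_0^2+\ell_1^2\le1$. Changing the sign of $\ell_0$ or $\ell_1$ preserves $|\xi^p-\eta^p|$, so assume both are nonnegative. For $p=2$,

$$
\xi^2-\eta^2=4CD\ell_0\ell_1\le2CD=\sqrt{1-y^2}.
$$

Suppose $\eta\ge0$. FitzGerald and Horn [17] proved that the entrywise $r$-th power of an $n\times n$ PSD matrix with nonnegative entries is PSD for every real $r\ge n-2$. Apply this with $r=p/2$ to the $3\times3$ correlation matrix with off-diagonal entries $\xi,\eta,y$. The case $p=2$, applied to the resulting matrix, is the claim.

Suppose $\eta<0$. Then $C^2\ell_0^2<D^2(1-\ell_0^2)$, so $\ell_0<D$. Therefore

$$
|\xi^p-\eta^p|\le\xi^2+\eta^2\le2(D^2+y\ell_0^2)\le2D^2(1+y)=1-y^2\le\sqrt{1-y^p}.\qquad∎
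$$

**Lemma A.3 (Rank one).** *If $\det\mathbf T=0$, then $\alpha_p\le1/2$.*

*Proof.* Write $\mathbf T=\boldsymbol\ell\boldsymbol\ell'^\top$ with $\|\boldsymbol\ell\|,\|\boldsymbol\ell'\|\le1$, and regard these as coordinate vectors in the two frames. Then

$$
N_p=\big(\langle\boldsymbol\ell,\mathbf a\rangle^p-\langle\boldsymbol\ell,\mathbf b\rangle^p\big)\big(\langle\boldsymbol\ell',\mathbf c\rangle^p-\langle\boldsymbol\ell',\mathbf d\rangle^p\big).
$$

Lemma A.2, applied to each pair, gives $N_p\le\Delta_p$. ∎

**Lemma A.4 (One plane).** *If $\mathbf T$ is a rotation and $0\le\alpha\le1/\sqrt2$, then $\alpha_p\le\alpha$.*

*Proof.* Write $\alpha=\cos\psi$, $A=\cos\theta$ and $C=\cos\varphi$. Exchanging the pairs if necessary, we have

$$
0<\varphi\le\theta\le\pi/4\le\psi\le\pi/2 .
$$

By (1), $\{s,t\}=\{\cos(\psi\pm(\theta-\varphi))\}$ and $\{u,v\}=\{\cos(\psi\pm(\theta+\varphi))\}$. With $J(\chi)=H_p(\cos(\chi-\varphi),\cos(\chi+\varphi))$, this gives

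$$
N_p=2\sin\varphi\,\big[\sin(\psi+\theta)J(\psi+\theta)-\sin(\psi-\theta)J(\psi-\theta)\big].
$$

Let $\chi'=\min\{\psi+\theta,\pi-\psi-\theta\}\le\pi/2$, so that $|J(\psi+\theta)|=J(\chi')$. Each of $\chi=\psi-\theta$ and $\chi=\theta$ satisfies

$$
0\le\chi\le\chi',\qquad \chi+\chi'\ge2\varphi,\qquad \chi+\varphi\le\pi/2 .
$$

By (6), $J(\chi')\le J(\chi)$ for both choices. Hence

$$
N_p\le N_1J(\chi')\le N_1J(\theta)=N_1H_p(\sigma_+,\sigma_-).
$$

By (5), the right side is at most $2\alpha\Delta_p$. ∎

**Lemma A.5 (One orthogonal pair).** *If $x=0$, $\det\mathbf T\ge0$ and $0<\alpha\le1/\sqrt2$, then $\alpha_p\le\max\{\alpha,1/2\}$.*

*Proof.* Set $P,R=\mu\pm\gamma$ and $X,Y=\alpha\pm\beta$. By (1),

$$
2\alpha_p=W(P,X)+W(R,Y),\qquad W(P,X)=\frac{(CP+DX)^p-(CP-DX)^p}{2^{p/2}\sqrt{1-y^p}} .
$$

We must bound this sum by $\Lambda=\max\{1,X+Y\}$, where $0<X+Y\le\sqrt2$.

**Step 1: signs.** Lemma A.2 bounds each term by $1$, so we may assume that both terms are positive. The condition $\|\mathbf T\|\le1$ is equivalent to

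$$
P^2+X^2\le2,\qquad R^2+Y^2\le2,\qquad (PR-XY)^2\le(2-P^2-X^2)(2-R^2-Y^2).
$$

If $p$ is odd, positivity of the two terms means $X,Y>0$. Replacing $P,R$ by $|P|,|R|$ then preserves both terms and these inequalities.

If $p$ is even, positivity means $PX>0$ and $RY>0$. Since $PY+RX=2\det\mathbf T\ge0$ and $X+Y>0$, all four numbers are positive.

So we may assume $P,R\ge0$ and $X,Y>0$, and by symmetry $P\ge R$. From now on we use only $\|\mathbf T\|\le1$ and the range of $X+Y$. The inequalities $\mu^2+\beta^2\le1$ and (2) give

$$
P+R\le2-\tfrac14(Y-X)^2,\qquad PX+RY\le1+(P+R-1)(X+Y-1).\tag{7}
$$

We also have $R\le1$, $P+X\le2$ and $R+Y\le2$.

**Step 2: bounds for one term.** Put $r_\pm=(P^2\pm X^2)/2$. By (4),

$$
W(P,X)=\frac{X\,H_p\!\left(\frac{CP+DX}{\sqrt2},\frac{CP-DX}{\sqrt2}\right)}{\sqrt{H_p(1,y)}}\le X\sqrt{H_p(r_+,r_-)}=\sqrt{r_+^p-r_-^p}.\tag{8}
$$

If $X\le P$, then $H_p(r_+,r_-)\le(r_++r_-)^{p-1}=P^{2(p-1)}$. If $X>P$, then (6) and $C\ge D$ show that replacing both $P$ and $X$ by their mean cannot decrease $W(P,X)/X$. In either case,

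$$
W(P,X)\le X\max\{P,(P+X)/2\}^{p-1}.
$$

The same argument gives

$$
W(R,Y)\le Y\tau^{p-1},\qquad \tau=\max\{R,(R+Y)/2\}\le1.\tag{9}
$$

If $P\le1$, the two terms sum to at most $X+Y$ and we are done. So assume $P>1$. Then $X<1$ and $r_->0$.

**Step 3: an inequality independent of $p$.** We claim that

$$
X(P-1)\le(\Lambda-X)(1-\tau).\tag{10}
$$

First suppose $Y\le R$, so that $\tau=R$. If $X+Y\ge1$, then (7) gives $PX+RY\le X+Y$, which is (10). If $X+Y<1$, then (7) gives

$$
PX+R(1-X)\le1-(P-1)(1-X-Y)\le1,
$$

which is again (10).

Next suppose $R<Y\le\max\{X,1-X\}$. Then $\tau\le Y$, and

$$
X(P-1)\le X(1-X)\le(\Lambda-X)(1-Y).
$$

The last step uses $1-Y\ge X$ when $Y\le1-X$, and $Y(1-Y)\ge X(1-X)$ when $1-X<Y\le X$.

Finally suppose $Y>\max\{R,X,1-X\}$. Now (10) reads $2X(P-1)\le Y(2-R-Y)$. By the first inequality in (7), it suffices to prove

$$
(2X-Y)(P-1)\le Y\big[1-Y+\tfrac14(Y-X)^2\big].\tag{11}
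$$

The bracket is nonnegative. This is clear for $Y\le1$. For $Y>1$, the bound $X+Y\le3/2$ shows that it is at least $(Y-5/4)^2$. So (11) holds when $Y\ge2X$.

If $Y<2X$, then $Y<1$, and we show that the left side of (11) is at most $Y(1-Y)$.

- If $2X+Y\le2$, use $P-1\le1-X$ and the identity
$$
Y(1-Y)-(2X-Y)(1-X)=(Y-X)(2-2X-Y)\ge0 .
$$
- If $2X+Y>2$, then $X>2-\sqrt2$. Hence $P^2<4\sqrt2-4<(2-1/\sqrt2)^2$, so $P-1<1-1/\sqrt2$. For $Y\le1/\sqrt2$, the claim follows from $2X-Y\le Y$. For $Y\in[1/\sqrt2,1]$, use $2X-Y\le2\sqrt2-3Y$ and
$$
(1-1/\sqrt2)(2\sqrt2-3Y)\le Y(1-Y).
$$
This holds at both endpoints of the interval, and hence throughout by concavity.

This proves (10).

**Step 4: iteration in $p$.** Let $o_j=\sqrt{r_+^j-r_-^j}$ and $\Psi(z)=\sqrt{r_-z^2+r_+X^2}$. Then $o_1=X$. Since $r_+\le1$,

$$
o_{j+1}^2=r_-o_j^2+r_+^jX^2\le\Psi(o_j)^2 .
$$

The function $\Psi$ is increasing and convex on $[0,\infty)$. By (10), $\Psi(X)=XP\le\Lambda-\tau(\Lambda-X)$. Also $\Psi(\Lambda)\le\Lambda$, because $r_+X^2\le r_+-r_-\le(1-r_-)\Lambda^2$. Convexity now gives

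$$
\Psi(z)\le\Lambda-\tau(\Lambda-z)\qquad\text{for }z\in[X,\Lambda].
$$

By induction,

$$
o_p\le\Lambda-\tau^{p-1}(\Lambda-X)\le\Lambda-\tau^{p-1}Y .
$$

Adding (8) and (9) yields $2\alpha_p\le\Lambda$. ∎

### A.4 Proof of Theorem 1

**Lemma A.6 (Shared components).** *Suppose that*

$$
\mathbf a=\mathbf a'+\mathbf w,\quad \mathbf b=\mathbf b'+\mathbf w,\quad \mathbf c=\mathbf c'+\tilde{\mathbf w},\quad \mathbf d=\mathbf d'+\tilde{\mathbf w},
$$

*where $\mathbf w,\tilde{\mathbf w}$ are orthogonal to all four primed vectors. Let $\alpha'_j$ be the scores of the normalized primed vectors, and let $m\ge0$.*

1. *If $|\alpha_j'|\le m$ for $1\le j\le p$, then $|\alpha_p|\le m$.*
2. *If $\langle\mathbf w,\tilde{\mathbf w}\rangle\ge0$ and $\alpha_j'\le m$ for $1\le j\le p$, then $\alpha_p\le m$.*

*Proof.* We have $\|\mathbf a'\|=\|\mathbf b'\|>0$ and $\|\mathbf c'\|=\|\mathbf d'\|>0$, so normalization does not change the cosine between $\mathbf U_j'$ and $\mathbf V_j'$. The binomial theorem gives

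$$
N_p=\sum_{j=1}^p\binom pj\langle\mathbf w,\tilde{\mathbf w}\rangle^{p-j}\langle\mathbf U_j',\mathbf V_j'\rangle,\qquad \|\mathbf U_p\|^2=\sum_{j=1}^p\binom pj\|\mathbf w\|^{2(p-j)}\|\mathbf U_j'\|^2,
$$

and similarly for $\|\mathbf V_p\|^2$. Apply Cauchy–Schwarz as in Lemma A.1. ∎

Now assume Setting 1 and fix $p\ge2$. By Theorem 4 we may assume $\alpha\le1/\sqrt2$. Step 1 proves part 1 when $st<uv$. Steps 2 and 3 prove part 2, which contains the rest of part 1.

**Step 1: the case $st<uv$ and $\alpha\ge1/2$.** Here $s+t>u+v$ and $st<uv$, so $u$ and $v$ lie between $s$ and $t$. The numerator $N_p$ is symmetric in $s,t$ and in $u,v$, so we may label them with $t\le v\le u\le s$.

From $\det(\mathbf I-\mathbf T)\ge0$ we get $\mu+\alpha\le1+\det\mathbf T<1$. Since $AC\ge BD$ and $\alpha\ge1/2$,

$$
s\le s+t=2(AC\mu+BD\alpha)\le2\big(AC(1-\alpha)+BD\alpha\big)\le\sigma_+ .
$$

We use a sign-crossing argument of the classical type in [18]. On $[0,1]$, define

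$$
\nu=2\alpha\mathbf 1_{[\sigma_-,\sigma_+]}-\mathbf 1_{[u,s]}+\mathbf 1_{[t,v]},\qquad\text{so that}\qquad \int jz^{j-1}\nu\,dz=2\alpha(\sigma_+^j-\sigma_-^j)-N_j .
$$

By (2) and (5), $\int\nu=0$ and $\int z\nu\ge0$. Because $2\alpha\ge1$ and $s\le\sigma_+$, the function $\nu$ is negative on the interval $(u,\min\{s,\sigma_-\})$ and nonnegative almost everywhere else.

If this interval is empty, then $\int z^{p-1}\nu\ge0$. Otherwise, let $L$ be the affine function agreeing with $z^{p-1}$ at its endpoints. The slope of $L$ is nonnegative, and convexity gives $(z^{p-1}-L)\nu\ge0$. Hence $\int z^{p-1}\nu\ge\int L\nu\ge0$.

In both cases (5) gives $N_p\le2\alpha\Delta_p$.

**Step 2: aligning the shared components.** From now on $st\ge uv$.

If $\alpha\le0$, then $u+v\ge s+t$ and $(u-v)^2\ge(s-t)^2$. Thus $(u,v)$ has at least the mean and the spread of $(s,t)$, and $N_p\le0$. We may therefore assume $N_1>0$ and $N_p>0$.

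We first show that $N_j>0$ for $1\le j\le p$. Write

$$
N_j=\int_0^1jz^{j-1}\zeta(z)\,dz,\qquad \zeta=\mathbf 1_{[0,s]}+\mathbf 1_{[0,t]}-\mathbf 1_{[0,u]}-\mathbf 1_{[0,v]} .
$$

Sorting $s,t,u,v$ shows that $\zeta$ changes sign at most once. If it does not change sign, the claim is clear. If it changes sign at $z_0$, then $\int(z/z_0)^{j-1}\zeta\,dz$ is monotone in $j$, and it is positive at both $j=1$ and $j=p$.

Let $E$ be the plane spanned by $\mathbf a-\mathbf b$ and $\mathbf c-\mathbf d$, and let a superscript $\circ$ denote projection onto $E$. The vectors $\mathbf a,\mathbf b$ have the same component $\mathbf w$ orthogonal to $E$. Likewise, $\mathbf c,\mathbf d$ have the same component $\tilde{\mathbf w}$. For $\lambda\in[0,1]$, consider the following configuration in $E\oplus\mathbb R$:

$$
(\mathbf a^\circ,\lambda\|\mathbf w\|),\quad(\mathbf b^\circ,\lambda\|\mathbf w\|),\quad(\mathbf c^\circ,\lambda\|\tilde{\mathbf w}\|),\quad(\mathbf d^\circ,\lambda\|\tilde{\mathbf w}\|).
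$$

It has abstraction $\alpha$ for every $\lambda$, before or after normalization.

At $\lambda=1$ the vectors have unit norm, and $x,y$ are unchanged. Each of $s,t,u,v$ has increased by $\delta=\|\mathbf w\|\|\tilde{\mathbf w}\|-\langle\mathbf w,\tilde{\mathbf w}\rangle\ge0$. Thus $st-uv$ has increased by $\delta N_1\ge0$, and $N_p$ has become

$$
\sum_{j=1}^p\binom pj\delta^{p-j}N_j\ge N_p .
$$

So it suffices to bound $\alpha_p$ at $\lambda=1$.

**Step 3: removing the shared component.** Let $\lambda_*$ be the smallest $\lambda\in[0,1]$ at which the normalized configuration satisfies $x\ge0$, $y\ge0$ and $st\ge uv$. It exists because these conditions are closed and hold at $\lambda=1$.

Up to isometry, the configuration at $1$ is obtained from that at $\lambda_*$ by appending one coordinate. This coordinate equals $\sqrt{1-\lambda_*^2}\,\|\mathbf w\|$ on the first pair and $\sqrt{1-\lambda_*^2}\,\|\tilde{\mathbf w}\|$ on the second. By Lemma A.6, it suffices to show that $\alpha_j\le\max\{\alpha,1/2\}$ at $\lambda_*$ for every $j\ge2$.

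By minimality of $\lambda_*$, one of the following holds there.

- We have $st=uv$. Then $\det\mathbf T=0$, and Lemma A.3 applies.
- We have $\lambda_*=0$. Then both frames span $E$, so $\mathbf T$ is orthogonal. Its determinant is nonnegative, so it is a rotation, and Lemma A.4 applies.
- We have $x=0$ or $y=0$. Then Lemma A.5 applies, after exchanging the pairs if necessary.

This completes the proof. ∎

### A.5 Proofs of Propositions 2 and 3

**Proposition 2.** Take $\mathbf a=\mathbf c$, $x=y=1-\epsilon$ and $t=1-2(1-\alpha)\epsilon$. For small $\epsilon>0$ we have $t\ge2x^2-1>0$, so such unit vectors exist and satisfy Setting 1. Their abstraction is $\alpha$.

Since $\phi$ is not affine, $g$ is strictly convex on $[0,1]$. Since $\alpha<1/2$, we have $t<x$. Therefore

$$
\alpha_{\mathbf K}=1-\frac{g(1)-g(t)}{2(g(1)-g(x))}>1-\frac{1-t}{2(1-x)}=\alpha .\qquad∎
$$

**Proposition 3.** In part 1, the ordering gives $N_p\ge0$ for every $p$. Put $\lambda=\sqrt{(1-y^p)/(1-x^p)}$ and

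$$
\nu=\alpha\lambda\mathbf 1_{[x,1]}+\alpha\lambda^{-1}\mathbf 1_{[y,1]}-\mathbf 1_{[u,s]}-\mathbf 1_{[v,t]} .
$$

This function is nonpositive below $\max\{u,v\}$ and nondecreasing from there to $1$. So $(z-z_0)\nu(z)\ge0$ almost everywhere, for some $z_0\in[0,1]$. The arithmetic–geometric mean inequality gives $\int\nu\ge2\alpha\Delta_1-N_1=0$. Hence

$$
2\alpha\Delta_p-N_p=\int pz^{p-1}\nu\,dz\ge pz_0^{p-1}\int\nu\,dz\ge0 .
$$

In part 2, (1) gives $s,u=AC\mu\pm BD\alpha$. By (3) and (5),

$$
|N_p|=|N_1H_p(s,u)|\le|N_1|H_p(\sigma_+,\sigma_-)\le2|\alpha|\Delta_p .\qquad∎
$$

## B Proofs for Section 4 (ceilings)

### B.1 Proof of Theorem 5

Let $\mathcal C$ be either the class of all unit-vector configurations or the class in Setting 1. Say that a kernel map has *ceiling $m$ on $\mathcal C$* if $\alpha_{\mathbf K}\le\max\{\alpha_{\mathbf Q},m\}$ throughout $\mathcal C$. Exchanging $\mathbf c$ and $\mathbf d$ then gives $|\alpha_{\mathbf K}|\le\max\{|\alpha_{\mathbf Q}|,m\}$.

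Normalized kernel maps preserve both classes. Together with Lemma A.1, this shows that the operations generating $\mathcal F$ preserve ceilings. It therefore suffices to treat a single layer.

The maps in the next lemma are, up to scale, generating functions of continuous-time branching processes [19].

**Lemma B.1 (From thresholds to ceilings).** *Let $p\in\{2,3\}$ and $m>0$. Suppose that $\alpha\ge m$ implies $\alpha_p\le\alpha$ on $\mathcal C$. Then for every $q\in[0,1)$, the map*

$$
h_q(\rho)=\rho\,(1-q\rho^{p-1})^{-1/(p-1)}
$$

*has ceiling $m$ on $\mathcal C$.*

*Proof.* Consider the kernel map $(1-\epsilon)\rho+\epsilon\rho^p$. If $\alpha\ge m$, it does not increase abstraction, by Lemma A.1.

If $\alpha<m$, use $N_p\le2\Delta_p\le2p\Delta_1$. The new denominator is at least $2(1-\epsilon)\Delta_1$, so the new abstraction is at most $m+p\epsilon/(1-\epsilon)$.

Every iterate of this map therefore has ceiling $m+p\epsilon/(1-\epsilon)$. The iterates are the Euler scheme for $\dot\rho=\rho^p-\rho$ on $[-1,1]$. The time-$\tau$ solution of this equation is $e^{-\tau}h_q(\rho)$, with $q=1-e^{-(p-1)\tau}$. Let $\epsilon\to0$ with $\tau$ fixed. ∎

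**Erf.** We have

$$
\arcsin(\kappa\rho)=\int_0^\kappa\rho\,(1-r^2\rho^2)^{-1/2}\,dr .
$$

By Lemma A.1, it suffices to check the hypothesis of Lemma B.1 for $p=3$. In Setting 1, Theorem 1 gives it with $m=1/2$.

For arbitrary signs, let $\alpha=\cos\psi$ with $0<\psi\le\pi/4$; the case $\alpha=1$ is trivial. Project the four points onto the plane spanned by the two concept vectors, and normalize. They then lie on a circle, at angles $\pm\theta$ and $\psi\pm\varphi$.

For $j\le3$, the kernel $\cos^j\chi$ is a nonnegative combination of the PSD kernels $\cos i\chi$ with $0\le i\le3$. Under $\cos i\chi$, the concept vectors have lengths $2|\sin i\theta|$ and $2|\sin i\varphi|$, and inner product $4\sin i\theta\,\sin i\varphi\,\cos i\psi$. Moreover, $|\cos i\psi|\le\cos\psi$ for $i=1,2,3$.

Lemmas A.1 and A.6 give $|\alpha_3|\le\alpha$. So the hypothesis holds with $m=1/\sqrt2$.

**Leaky ReLU.** By continuity we may assume $x,y>-1$. The even part of the kernel has the expansion

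$$
k(\rho)=\frac2\pi+\frac1\pi\sum_{j\ge0}\frac{\binom{2j}{j}4^{-j}}{(2j+1)(j+1)}\,\rho^{2j+2}=\frac2\pi+\frac1\pi\,\mathbb E\,\frac{\rho^2}{1-q\rho^2}.
$$

Here $q=Z_1^2Z_2\sin^2(\pi Z_3)$, with $Z_1,Z_2,Z_3$ independent and uniform on $[0,1]$.

By (2), Lemma B.1 applies to all configurations with $p=2$ and $m=1/2$. Applying it to the entrywise square of $\mathbf Q$ shows that $k$ has abstraction at most $\bar\alpha=\max\{\alpha_2,1/2\}$.

If $\alpha\ge1/2$, then $\bar\alpha\le\alpha$, and Lemma A.1 gives $\alpha_{\mathbf K}\le\alpha$.

Now let $\alpha<1/2$. Each feature concept vector is the orthogonal sum of a linear part and an even part. Since $\big||z|-|z'|\big|\le|z-z'|$ and $1-\omega\le1+\omega$, the even part is no longer than the linear part. After normalization, write these lengths as $\cos\chi_i$ and $\sin\chi_i$, with $\chi_1,\chi_2\in[0,\pi/4]$. Put $w=\sin\chi_1\sin\chi_2\le1/2$ and $\alpha_+=\max\{\alpha,0\}$. Since $\cos\chi_1\cos\chi_2\le1-w$,

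$$
\alpha_{\mathbf K}\le(1-w)\alpha_++w\bar\alpha\le\tfrac12(\alpha_++\bar\alpha).
$$

For $\alpha\le0$, this is at most $1/2$. For $0<\alpha<1/2$, we treat the two classes separately.

- In Setting 1 we have $\mu\ge0$ by (1). Then (2) gives $\bar\alpha\le1-\alpha$, so $\alpha_{\mathbf K}\le1/2$.
- For arbitrary signs, $\det(\mathbf I\pm\mathbf T)\ge0$ gives $\beta\gamma\le1+\mu\alpha-|\mu+\alpha|$. Thus
$$
\alpha_2\le1-2\alpha^2+2\alpha(\mu+\alpha)-|\mu+\alpha|\le1-2\alpha^2 .
$$
It follows that $\alpha_{\mathbf K}\le(1+\alpha-2\alpha^2)/2\le9/16<1/\sqrt2$.

**Sharpness.** The iterates of a normalized erf map tend to $0$ on $(-1,1)$ and fix $\pm1$. On the triangles of Proposition 2, abstraction therefore tends to $1/2$ with depth. On the antipodal configurations of Appendix A.2, it tends to $1/\sqrt2$. In both families, $|\alpha_{\mathbf Q}|$ can be arbitrarily small. ∎

### B.2 Proof of Theorem 6

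By Lemma A.1 and rescaling, it suffices to treat $K(\mathbf z,\mathbf z')=e^{-\|\mathbf z-\mathbf z'\|^2/2}$.

**Step 1: an upper bound when $\alpha_{\mathbf Q}>0$.** For large $p$, lift each point to the unit vector $\big(\mathbf z/\sqrt p,\ \sqrt{1-\|\mathbf z\|^2/p}\big)$. The lifted correlations are

$$
1-\frac{\|\mathbf z-\mathbf z'\|^2}{2p}+O(p^{-2}).
$$

They are positive, and their $p$-th powers converge to $K$. The abstraction of the lifted points converges to $\alpha_{\mathbf Q}$. Moreover, for large $p$,

$$
\log\frac{st}{uv}=\frac{\langle\mathbf a-\mathbf b,\mathbf c-\mathbf d\rangle}{p}+O(p^{-2})>0 .
$$

Apply part 2 of Theorem 1 with $g(\rho)=\rho^p$, and let $p\to\infty$. This gives $\alpha_{\mathbf K}\le\max\{\alpha_{\mathbf Q},1/2\}$.

**Step 2: absolute values.** By continuity, assume that $\kappa=|\alpha_{\mathbf Q}|$ lies in $(0,1)$. Parametrize the line through $\mathbf a,\mathbf b$ as $\mathbf o+\xi\mathbf e$, and the line through $\mathbf c,\mathbf d$ as $\mathbf o'+\eta\mathbf f$. We choose unit vectors with $\langle\mathbf e,\mathbf f\rangle=\kappa$, and base points with $\mathbf o-\mathbf o'$ orthogonal to both. Between the two lines, the kernel equals

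$$
e^{-\|\mathbf o-\mathbf o'\|^2/2}\,G(\xi,\eta),\qquad G(\xi,\eta)=e^{-\xi^2/2}\,e^{\kappa\xi\eta}\,e^{-\eta^2/2}.
$$

Since $\kappa>0$, the kernel $G$ is PSD on $\mathbb R$. Let $G[\cdot,\cdot]$ be its bilinear form, and put $\nu_1=\delta_{\xi_a}-\delta_{\xi_b}$ and $\nu_2=\delta_{\eta_c}-\delta_{\eta_d}$. By Cauchy–Schwarz, the numerator of $\alpha_{\mathbf K}$ has absolute value at most $\sqrt{G[\nu_1,\nu_1]\,G[\nu_2,\nu_2]}$.

Now $G[\nu_1,\nu_1]$ is the Gaussian-kernel numerator for the configuration $(\xi_a\mathbf e,\xi_b\mathbf e,\xi_a\mathbf f,\xi_b\mathbf f)$. That configuration has abstraction $\kappa$, and both of its segments have length $\|\mathbf a-\mathbf b\|$. Step 1 gives

$$
G[\nu_1,\nu_1]\le\max\{\kappa,\tfrac12\}\cdot2\big(1-K(\mathbf a,\mathbf b)\big).
$$

The same bound holds for $\nu_2$, with $\mathbf c,\mathbf d$ in place of $\mathbf a,\mathbf b$. Hence $|\alpha_{\mathbf K}|\le\max\{\kappa,1/2\}$. ∎
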